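\documentclass[10pt,a4paper]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\e}{\varepsilon}
\newcommand{\BX}{\mathbf X}
\newcommand{\BU}{\mathbf U}
\newcommand{\dbT}{\mathbb T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cH}{\mathcal H}
\newcommand{\BV}{B_{\mathcal V}(\mathbf X)}
\newcommand{\BVp}{B^+_{\mathcal V}(\mathbf X)}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{A Short Proof of Mei's Theorems on Time-inconsistent Risk-sensitive Equilibria, with Corrected Hypotheses}
\author{Claude}
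\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Mei's two theorems on finite-horizon, time-inconsistent, risk-sensitive Markov decision processes with countably many states. Assume Mei's Lyapunov, Laplace-limit and inf-compactness conditions, and let the running costs be bounded below. Then equilibria exist for every small $\e>0$ and for the limit problem, and they are exactly the solutions of a backward recursion. If all running costs are also continuous in the action, then $\e$-equilibria and their costs converge along subsequences to equilibria of the limit problem and their costs. These two conditions on the costs are used in the original proofs but omitted from the original statements, which we show to be false without them. Our proof rests on Minkowski's inequality and one a priori bound.
\end{abstract}

\section{Introduction}

In a risk-sensitive Markov decision process (MDP), a random total cost $\mathcal J$ is evaluated by $\e\log\mathbb E\exp(\mathcal J/\e)$. This criterion goes back to Howard and Matheson \cite{HM}. As $\e\to0^+$ it gives more and more weight to rare outcomes and leads to a minimax problem; see \cite{CM} for finite state spaces.

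When the cost depends on the date at which it is evaluated, a plan that is optimal today may be abandoned tomorrow. Following Strotz \cite{Strotz}, one then looks for a policy from which no single date gains by deviating. A general discrete-time theory is given in \cite{BM}, and finite-horizon existence under inf-compactness is proved in \cite{BH}. Relaxed equilibria on an infinite horizon are obtained as vanishing-entropy limits in \cite{BHWZ,CW}.

Mei \cite{Mei} combined the two features on a countable state space, with transition probabilities that depend on $\e$. The main results there are the existence and characterization of equilibria \cite[Theorem 3.2]{Mei} and their convergence as $\e\to0^+$ \cite[Theorem 4.3]{Mei}. We know of no other proof of the convergence theorem. The purpose of this paper is to prove both results by a shorter and more elementary argument.

The model is as follows. The state space is $\BX=\mathbb Z$, the action space $\BU$ is a nonempty metric space, and $\dbT=\{1,\dots,T\}$. A policy $\pi=\eta_1\oplus\cdots\oplus\eta_T$ consists of maps $\eta_t:\BX\to\BU$, and $\pi_t=\eta_t\oplus\cdots\oplus\eta_T$ is its tail from time $t$. Under $\pi$, the chain moves at time $t$ from $x$ to $z$ with probability $q^\e_t(z;x,\eta_t(x))$. Given real-valued costs $f_{\tau,t}(x,u)$ and $g_\tau(x)$, where $\tau,t\in\dbT$, put
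\begin{align*}
J^\e_{\tau,t}(x;\pi_t)&=\e\log\mathbb E^{\e,\pi}_{t,x}\exp\Big[\e^{-1}\Big(\sum_{s=t}^Tf_{\tau,s}(X_s,\eta_s(X_s))+g_\tau(X_{T+1})\Big)\Big],\qquad \e>0,\\
J^0_{\tau,t}(x;\pi_t)&=\limsup_{\e\to0^+}J^\e_{\tau,t}(x;\pi_t).
\end{align*}
For the empty tail $\pi_{T+1}$ we set $J^\e_{\tau,T+1}=g_\tau$.

\begin{definition}
Let $\e\ge0$. A policy $\pi$ is an \emph{$\e$-equilibrium} if at each $t\in\dbT$ it is \emph{step-optimal}, that is,
$$J^\e_{t,t}(x;\pi_t)\le J^\e_{t,t}(x;\eta\oplus\pi_{t+1})\qquad\text{for all }x\in\BX\text{ and all }\eta:\BX\to\BU .$$
\end{definition}

The $0$-equilibria are called time-inconsistent risk-sensitive equilibria in \cite{Mei}.

The statements in \cite{Mei} need a correction. Their proofs use that the running costs are bounded below jointly in $(x,u)$. The convergence proof also uses that $f_{\tau,t}(x,\cdot)$ is continuous for $\tau\ne t$. Neither property is among the listed assumptions. Without the first there may be no equilibrium, and without the second a limit of equilibria need not be an equilibrium. We assume each property only for the theorems whose original proofs use it, and we obtain all the conclusions of both theorems.

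The original argument passes through large deviation theory and six lemmas. Ours has two lemmas, and the saving has two sources.

First, the exponential of the one-step risk-sensitive operator is an $L^{1/\e}$ norm. The main analytic difficulty is that $\e$, the action and the unbounded continuation cost all vary at once, and this is settled by the triangle inequality. We need no rate function, no relative entropy formula, and no separate upper and lower Laplace estimates.

Second, the data determine a compact product set that contains all the equilibria along a given sequence $\e_n\to0$, together with their costs. Convergence then follows by taking one limit in the recursion. This replaces the stability analysis of minimized Hamiltonians and their minimizers, and the stage-by-stage extraction of subsequences.

Several ingredients are borrowed. The recursion, the comparison with a fixed action, and the bound of a cost by a small multiple of the Lyapunov function come from \cite{Mei}. Viewing large deviation limits as limits of $L^p$ norms is the standpoint of Puhalskii \cite{Puh}. Compactness together with a closed graph is the classical route to stability of optimizers \cite{Berge}. A compact set of costs defined by a growth bound is also used in \cite{CW}, for a different limit.

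Section \ref{sec:pre} contains the assumptions and the two lemmas. Existence is proved in Section \ref{sec:eq} and convergence in Section \ref{sec:con}. Section \ref{sec:ex} gives the counterexamples, on which the proofs do not depend, and Section \ref{sec:end} concludes.

\section{Preliminary Results}\label{sec:pre}

\subsection{Assumptions}

Fix $\e_0>0$ and $\cV:\BX\to(0,\infty)$ with $\cV(x)\to\infty$ as $|x|\to\infty$. Let $\BV$ be the set of real functions on $\BX$ that are bounded below and are $o(\cV)$ as $|x|\to\infty$. It carries the metric
$$w(h,h')=\sup_{\BX}\frac{|h-h'|}{\cV}.$$
Its nonnegative members form $\BVp$. For $b\in\BVp$ we write $[0,b]=\prod_x[0,b(x)]$ for the set of functions between $0$ and $b$. For $h$ bounded below and $\e,\lambda>0$, define
$$\Lambda^\e_t(x,u;h)=\e\log\sum_{z\in\BX}e^{h(z)/\e}q^\e_t(z;x,u),\qquad L_t(x,u;\lambda)=\sup_{0<\e<\e_0}\Lambda^\e_t(x,u;\lambda\cV).$$
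The following conditions are understood for all $\tau,t\in\dbT$, $x\in\BX$ and $u\in\BU$.

\medskip
\noindent\textbf{Assumption (A).}

(A1) $L_t(x,u;\lambda)<\infty$ for some $\lambda>0$.

(A2) For $h\in\BV$ and $0<\e<\e_0$, the function $\Lambda^\e_t(x,\cdot\,;h)$ is continuous. There is a function $\Lambda^0_t(x,\cdot\,;h)$ such that $\Lambda^{\e_n}_t(x,u_n;h)\to\Lambda^0_t(x,u;h)$ whenever $\e_n\to0^+$ and $u_n\to u$.

\medskip
\noindent\textbf{Assumption (B).} The functions $f_{\tau,t}(\cdot,u)$ and $g_\tau$ belong to $\BV$. The function $f_{t,t}(x,\cdot)$ is continuous and has compact sublevel sets.

\medskip
\noindent\textbf{Assumption (C).} Write $B_{t,\lambda}(x)=\{u:f_{t,t}(x,u)\le\lambda\cV(x)\}$. There are $\lambda_0,C>0$ such that, for $0<\lambda<\lambda_0$,
$$\limsup_{|x|\to\infty}\sup_{u\in B_{t,\lambda}(x)}\frac{f_{\tau,t}(x,u)}{\lambda\cV(x)}\le C,\qquad
\limsup_{|x|\to\infty}\sup_{u\in B_{t,\lambda}(x)}\frac{L_t(x,u;\lambda)}{\lambda\cV(x)}\le C .$$

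\noindent\textbf{Assumption (D).}

(D1) $f_{\tau,t}$ is bounded below on $\BX\times\BU$.

(D2) $f_{\tau,t}(x,\cdot)$ is continuous, also for $\tau\neq t$.

\begin{remark}\label{rem:compare}
(1) Assumptions (A)--(C) follow from those of the same names in \cite{Mei}. There (A2) is stated for all $h$ bounded below, with a limit of the form $\sup_z[h(z)-I_t(z;x,u)]$ for a rate function $I_t$. It is phrased for families $u^\e\to u$, which gives our form on passing to subsequences with distinct $\e_n$. We use neither the form of the limit nor Mei's condition (A3). Remark \ref{rem:bounded} treats the case where (A2) is assumed only for bounded $h$.

(2) Assumption (D) is the correction described in the introduction. In \cite{Mei}, (D1) is used in the proofs of Lemmas 2.5, 2.7 and 4.2, and (D2) in the proof of Lemma 4.2(2).
\end{remark}

\subsection{Preliminary Lemmas}

In this subsection we assume (A), (B), (C) and (D1). Adding a positive constant to all costs preserves the assumptions and the equilibria, and shifts each $J^\e_{\tau,t}$ by a constant. In all proofs we therefore take
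$$f_{\tau,t}\ge0,\qquad g_\tau\ge0 .$$
For $0\le\e<\e_0$ and $h\in\BV$, the Hamiltonian is
$$\cH^\e_{\tau,t}[h](x,u)=f_{\tau,t}(x,u)+\Lambda^\e_t(x,u;h).$$

If $b\in\BVp$ and $\lambda>0$, then $b\le c_\lambda+\lambda\cV$ for some constant $c_\lambda$. Since $\Lambda^\e_t$ is monotone in $h$ and commutes with adding constants,
\begin{equation}\label{mono}
0\le\Lambda^\e_t(x,u;h)\le\Lambda^\e_t(x,u;b)\le c_\lambda+L_t(x,u;\lambda),\qquad h\in[0,b].
\end{equation}
This holds for $0<\e<\e_0$, hence also for $\e=0$. By (A1), all the Hamiltonians are therefore finite.

\begin{lemma}\label{lem:cont}
Fix $t$ and $x$. Let $\e_n\in(0,\e_0)$ tend to $0$, and put $E=\{0,\e_1,\e_2,\dots\}$.

{\rm(1)} For $h\in\BV$, the map $(\e,u)\mapsto\Lambda^\e_t(x,u;h)$ is continuous on $E\times\BU$.

{\rm(2)} Let $b\in\BVp$. If $u_n\to u$, and $h_n\to h$ pointwise with $h_n\in[0,b]$, then
$$w(h_n,h)\to0\qquad\text{and}\qquad\Lambda^{\e_n}_t(x,u_n;h_n)\to\Lambda^0_t(x,u;h).$$
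\end{lemma}

\begin{proof}
(1) The nonzero points of $E$ are isolated, so by (A2) it suffices to show that $\Lambda^0_t(x,\cdot\,;h)$ is continuous. Given $u_n\to u$, choose $\delta_n\to0^+$ with $|\Lambda^{\delta_n}_t(x,u_n;h)-\Lambda^0_t(x,u_n;h)|<1/n$, and apply (A2) to $(\delta_n,u_n)$.

(2) Put $\varphi=b+\sqrt{\cV}\in\BVp$. Then
$$\frac{|h_n-h|}{\cV}\le\frac b{\cV},\qquad\frac{|e^{h_n}-e^h|}{e^\varphi}\le e^{-\sqrt{\cV}} .$$
The left sides tend to $0$ pointwise and the right sides vanish at infinity, so the left sides tend to $0$ uniformly. Thus $w(h_n,h)\to0$, and $|e^{h_n}-e^h|\le r_ne^\varphi$ for some numbers $r_n\to0$.

For $\e_n\le1$, let $\|\cdot\|_n$ be the $L^{1/\e_n}$ norm for the measure $q^{\e_n}_t(\cdot\,;x,u_n)$, so that $\|e^k\|_n=\exp\Lambda^{\e_n}_t(x,u_n;k)$. Minkowski's inequality gives
$$\big|\,\|e^{h_n}\|_n-\|e^h\|_n\big|\le r_n\|e^\varphi\|_n .$$
By (A2), $\|e^\varphi\|_n$ has a finite limit and $\|e^h\|_n\to\exp\Lambda^0_t(x,u;h)$. The claim follows.
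\end{proof}

The second lemma is the a priori bound. Fix an action $u_0$ once and for all.

\begin{lemma}\label{lem:bound}
Given $t\in\dbT$ and $b\in\BVp$, put
$$M(x,u)=\sup_{\tau\in\dbT,\ 0\le\e<\e_0}\cH^\e_{\tau,t}[b](x,u),\qquad K(x)=\{u:f_{t,t}(x,u)\le M(x,u_0)\}.$$
Then $M$ is finite, each $K(x)$ is nonempty and compact, and the following hold.

{\rm(1)} For $0\le\e<\e_0$ and $h\in[0,b]$, the function $\cH^\e_{t,t}[h](x,\cdot)$ attains its minimum over $\BU$, and all its minimizers lie in $K(x)$.

{\rm(2)} $\sup_{u\in K(x)}M(x,u)=o(\cV(x))$ as $|x|\to\infty$.
\end{lemma}

\begin{proof}
By \eqref{mono} and (A1), $M$ is finite. So $K(x)$ is compact by (B), and it contains $u_0$. For $u\notin K(x)$,
$$\cH^\e_{t,t}[h](x,u)\ge f_{t,t}(x,u)>M(x,u_0)\ge\cH^\e_{t,t}[h](x,u_0).$$
Since $\cH^\e_{t,t}[h](x,\cdot)$ is continuous by (B) and Lemma \ref{lem:cont}(1), this proves (1).

Let $0<\lambda<\lambda_0$. By \eqref{mono} and (C), for all sufficiently large $|x|$ and all $u$,
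$$f_{t,t}(x,u)\le\lambda\cV(x)\quad\Longrightarrow\quad M(x,u)\le(2C+1)\lambda\cV(x).$$
As $\lambda$ is arbitrary, $M$ is uniformly $o(\cV)$ on any family of action sets on which $f_{t,t}$ is uniformly $o(\cV)$. By (B) this applies to the sets $\{u_0\}$, so $M(\cdot,u_0)=o(\cV)$. Hence it applies to the sets $K(x)$, which gives (2).
\end{proof}

\section{Time-inconsistent Equilibrium}\label{sec:eq}

For $0\le\e<\e_0$, consider Mei's backward recursion for a policy $\pi=\eta_1\oplus\cdots\oplus\eta_T$ and functions $\Theta=(\Theta_{\tau,t})$:
\begin{equation}\label{rec}
\left\{\begin{aligned}
&\Theta_{\tau,T+1}=g_\tau,\\
&\eta_t(x)\in\argmin_{u\in\BU}\cH^\e_{t,t}[\Theta_{t,t+1}](x,u),\\
&\Theta_{\tau,t}(x)=\cH^\e_{\tau,t}[\Theta_{\tau,t+1}](x,\eta_t(x)),\qquad\tau,t\in\dbT,\ x\in\BX .
\end{aligned}\right.
\end{equation}
The next theorem contains the four parts of \cite[Theorem 3.2]{Mei}. For $\e=0$ it includes the fact that the recursion computes the upper limit defining $J^0$.

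\begin{theorem}\label{thm:exist}
Assume {\rm(A), (B), (C)} and {\rm(D1)}, and let $0\le\e<\e_0$.

{\rm(1)} The recursion \eqref{rec} is well defined. Whichever minimizers are chosen, every set of minimizers is nonempty and every $\Theta_{\tau,t}$ belongs to $\BV$.

{\rm(2)} A pair $(\pi,\Theta)$ solves \eqref{rec} if and only if $\pi$ is an $\e$-equilibrium and $\Theta_{\tau,t}=J^\e_{\tau,t}(\cdot\,;\pi_t)$ for all $\tau,t$. In particular, an $\e$-equilibrium exists.
\end{theorem}

\begin{proof}
Call a tail $\pi_t$ \emph{regular} if the functions $J^\delta_{\tau,t}(\cdot\,;\pi_t)$, for $\tau\in\dbT$ and $0<\delta<\e_0$, have a common upper bound in $\BVp$ and converge pointwise as $\delta\to0^+$. The empty tail is regular by (B).

Let $\pi_{t+1}$ be regular with bound $b$, and write $h^\delta_\tau=J^\delta_{\tau,t+1}(\cdot\,;\pi_{t+1})\in[0,b]$ for $0\le\delta<\e_0$. For every $\eta:\BX\to\BU$ and $\delta>0$, the Markov property gives
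\begin{equation}\label{markov}
J^\delta_{\tau,t}(x;\eta\oplus\pi_{t+1})=\cH^\delta_{\tau,t}[h^\delta_\tau](x,\eta(x)).
\end{equation}
By Lemma \ref{lem:cont}(2), both sides converge as $\delta\to0^+$, and \eqref{markov} holds for $\delta=0$ too. Consequently, $\eta_t\oplus\pi_{t+1}$ is step-optimal at $t$ for the parameter $\e$ if and only if
\begin{equation}\label{best}
\eta_t(x)\in\argmin_{u\in\BU}\cH^\e_{t,t}[h^\e_t](x,u)\qquad\text{for all }x .
\end{equation}
By Lemma \ref{lem:bound}, such maps $\eta_t$ exist, and for each of them $x\mapsto M(x,\eta_t(x))$ belongs to $\BVp$. This function bounds \eqref{markov} with $\eta=\eta_t$ for all $\tau$ and $\delta$. So $\eta_t\oplus\pi_{t+1}$ is regular.

Now argue by backward induction. Along \eqref{rec}, each step can be carried out and produces a regular, step-optimal tail with $\Theta_{\tau,t}=J^\e_{\tau,t}(\cdot\,;\pi_t)\in\BV$. Conversely, every tail of an $\e$-equilibrium is regular, and then \eqref{best} and \eqref{markov} with $\delta=\e$ are the recursion \eqref{rec}.
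\end{proof}

\section{The Convergence of $\e$-equilibria}\label{sec:con}

We now prove \cite[Theorem 4.3]{Mei}. Policies are said to converge pointwise if $\eta_t(x)$ converges for every $t$ and $x$.

\begin{theorem}\label{thm:conv}
Assume {\rm(A), (B), (C), (D1)} and {\rm(D2)}. Let $\e_n\in(0,\e_0)$ tend to $0$, and let $\pi^n$ be an $\e_n$-equilibrium. Then $\{\pi^n\}$ is relatively compact for pointwise convergence. The limit $\pi$ of any convergent subsequence is a $0$-equilibrium, and along that subsequence
$$J^{\e_n}_{\tau,t}(\cdot\,;\pi^n_t)\longrightarrow J^0_{\tau,t}(\cdot\,;\pi_t)\quad\text{in }(\BV,w),\qquad\tau,t\in\dbT .$$
\end{theorem}

\begin{proof}
Let $E=\{0,\e_1,\e_2,\dots\}$ and $b_{T+1}=\max_\tau g_\tau$. Given $b_{t+1}\in\BVp$, let $K_t(x)$ be the sets of Lemma \ref{lem:bound} for $b=b_{t+1}$, and put
$$b_t(x)=\max\big\{\cH^\e_{\tau,t}[b_{t+1}](x,u):\ \tau\in\dbT,\ \e\in E,\ u\in K_t(x)\big\}.$$
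By (D2) and Lemma \ref{lem:cont}(1), this is the maximum of a continuous function on a compact set, so it is finite. By Lemma \ref{lem:bound}(2), $b_t\in\BVp$.

Write $\pi^n=\eta^n_1\oplus\cdots\oplus\eta^n_T$ and $\Theta^n_{\tau,t}=J^{\e_n}_{\tau,t}(\cdot\,;\pi^n_t)$. By Theorem \ref{thm:exist}, for all $\tau,t,x,u$,
\begin{equation}\label{closed}
\Theta^n_{\tau,t}(x)=\cH^{\e_n}_{\tau,t}[\Theta^n_{\tau,t+1}](x,\eta^n_t(x)),\qquad
\Theta^n_{t,t}(x)\le\cH^{\e_n}_{t,t}[\Theta^n_{t,t+1}](x,u).
\end{equation}
If $\Theta^n_{\tau,t+1}\in[0,b_{t+1}]$ for all $\tau$, then $\eta^n_t(x)\in K_t(x)$ by Lemma \ref{lem:bound}(1), and so $\Theta^n_{\tau,t}\in[0,b_t]$ by monotonicity. Hence every $(\pi^n,\Theta^n)$ lies in
$$\prod_{t,x}K_t(x)\times\prod_{\tau,t}[0,b_t].$$
This is a countable product of compact metric spaces, so it is compact and metrizable.

Let $(\pi,\Theta)$ be any limit point. By (D2) and Lemma \ref{lem:cont}(2), both relations in \eqref{closed} pass to the limit. Thus $(\pi,\Theta)$ solves \eqref{rec} with $\e=0$. By Theorem \ref{thm:exist}, $\pi$ is a $0$-equilibrium and $\Theta_{\tau,t}=J^0_{\tau,t}(\cdot\,;\pi_t)$.

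In particular, $\pi$ determines $\Theta$. So along any subsequence with $\pi^n\to\pi$, compactness forces $\Theta^n_{\tau,t}\to J^0_{\tau,t}(\cdot\,;\pi_t)$ pointwise. Lemma \ref{lem:cont}(2) turns this into convergence in $w$.
\end{proof}

Applying the theorem to every sequence $\e_n\to0^+$ gives the following.

\begin{corollary}
Under the assumptions of Theorem \ref{thm:conv}, suppose that all $0$-equilibria have the same costs $\Theta_{\tau,t}$. Then $w(J^\e_{\tau,t}(\cdot\,;\pi^\e_t),\Theta_{\tau,t})\to0$ as $\e\to0^+$, for any choice of $\e$-equilibria $\pi^\e$.
\end{corollary}

\begin{remark}\label{rem:bounded}
The text around (A2) in \cite{Mei} also speaks of bounded $h$, and Remark 2.2(3) there asserts an extension to $\BV$. Suppose then that (A2) is assumed only for bounded $h$. For $h\in\BVp$ we have $0\le e^h-e^{h\wedge m}\le e^{-m}e^{2h}$. For $\e\le1$ and $m\ge0$, Minkowski's inequality and $\Lambda^\e_t\ge0$ give
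$$0\le\Lambda^\e_t(x,u;h)-\Lambda^\e_t(x,u;h\wedge m)\le e^{-m}\exp\Lambda^\e_t(x,u;2h).$$
By \eqref{mono} and (A1), the right side tends to $0$ as $m\to\infty$, uniformly in $\e<\min(\e_0,1)$. There are two consequences.

(1) The limit $\Lambda^0_t(x,u;h)$ exists for each fixed $u$. Moreover, $\Lambda^\e_t(x,\cdot\,;h)=\sup_m\Lambda^\e_t(x,\cdot\,;h\wedge m)$, by the estimate if $\e=0$ and by monotone convergence if $\e>0$. This function is therefore lower semicontinuous. That suffices for Lemma \ref{lem:bound} and for Lemma \ref{lem:cont}(2) with constant $u_n$, so Theorem \ref{thm:exist} remains valid.

(2) If (A1) holds locally uniformly in $u$, as it does for finite $\BU$, then the approximation is locally uniform in $u$. So (A2) holds on $\BV$ with $\e_0$ replaced by $\min(\e_0,1)$, and Theorem \ref{thm:conv} remains valid too. Without local uniformity it can fail; see Example \ref{ex:three}.
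\end{remark}

\section{Illustrative Examples}\label{sec:ex}

In all three examples $T=2$, $\e_0=1$ and $\cV(x)=1+x^2$. The first two satisfy Assumptions (A)--(C) of \cite{Mei}, including (A3), and with (A2) for all $h$ bounded below. As in \cite[Section 2.1]{Mei}, a rate function may take the value $+\infty$.

\begin{example}[(D1) cannot be dropped]
Let $\BU=\mathbb Z$. The chain is deterministic: it moves from $0$ to $u$, and it stays at $x$ if $x\ne0$. For both values of $\tau$, let
$$g_\tau=0,\qquad f_{\tau,1}(x,u)=\tfrac12|u|,\qquad f_{\tau,2}(x,u)=2|u-x|-|u| .$$
Here $\Lambda^\e_t(x,u;h)$ is the value of $h$ at the next state, so (A) holds, and (C) holds with $C=1$. The costs grow at most linearly in $x$, and the bounds $f_{\tau,2}\ge-|u|$ and $f_{\tau,2}\ge|u-x|-|x|$ give (B). Condition (D2) is trivial.

The second bound also shows that step-optimality at $t=2$ forces $\eta_2(x)=x$, with cost $-|x|$. The action $u$ at time $1$ in state $0$ then has total cost $\frac12|u|-|u|$, which has no minimum. So there is no $\e$-equilibrium for any $\e\ge0$.
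\end{example}

\begin{example}[(D2) cannot be dropped]\label{ex:two}
Let $\BU=\{0\}\cup\{1/n:n\ge2\}\subset\mathbb R$. All transitions lead to $\{0,1\}$, with
$$q^\e_1(1;x,u)=\tfrac12e^{-2u/\e},\qquad
q^\e_2(1;x,u)=\begin{cases}1/4,&u=\e,\\1/2,&u\ne\e.\end{cases}$$
These are continuous in $u$, because the nonzero points of $\BU$ are isolated. Assumption (A) holds with
$$\Lambda^0_1(x,u;h)=\max\{h(0),h(1)-2u\},\qquad\Lambda^0_2(x,u;h)=\max\{h(0),h(1)\}.$$
Take
$$g_1=0,\quad g_2=\mathbf 1_{\{1\}},\quad f_{1,1}(x,u)=u,\quad f_{1,2}(x,u)=2\cdot\mathbf 1_{\{x=1,\,u=0\}},\quad f_{2,1}=f_{2,2}=0 .$$
The costs are bounded and $\BU$ is compact, and (B), (C) and (D1) hold.

For $\e=1/n$, step-optimality at $t=2$ forces $\eta_2\equiv1/n$. Then $J^\e_{1,2}=0$, which forces $\eta_1\equiv0$. These equilibria converge to the policy $0\oplus0$. However,
$$J^0_{1,1}(x;u\oplus0)=u+\max\{0,2-2u\}=2-u,$$
so the deviation $u=1/2$ is profitable. The limit is not a $0$-equilibrium.
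\end{example}

\begin{example}[Bounded $h$ in (A2) do not suffice for convergence]\label{ex:three}
Keep $\BU$ from Example \ref{ex:two}, and let $f_{\tau,t}=0$, $g_1(z)=2|z|$ and $g_2=\mathbf 1_{\{1\}}$. Every transition is uniform on $\{0,1\}$, except when $t=2$, $x=0$ and $u=\e=1/n$. In that case the states $0$, $1$, $n$ receive probabilities $\frac34-e^{-n^2}$, $\frac14$, $e^{-n^2}$.

For fixed $u$, at most three states can be reached as $\e$ varies, so (A1) holds. For bounded $h$, (A2) holds with limit $\max\{h(0),h(1)\}$. Assumptions (B), (C) and (D) hold as well. Every $(1/n)$-equilibrium has $\eta_2(0)=1/n$, and therefore
$$J^{1/n}_{1,2}(0;\eta_2)\ge\tfrac1n\log\big(e^{2n^2}e^{-n^2}\big)=n .$$
So no subsequence of the costs converges.
\end{example}

\section{Concluding Remarks}\label{sec:end}

Beyond Assumptions (A)--(D), the argument uses the Markov property and three facts about $\Lambda^\e_t$: it is monotone, it commutes with adding constants, and for $\e\le1$ its exponential is a norm of $e^h$. The countable discrete state space also matters in three ways. Every choice of minimizers is measurable, the product set in Theorem \ref{thm:conv} is metrizable, and pointwise convergence under a bound that vanishes at infinity is uniform. An extension to $\mathbb R^d$, asked for in \cite{Mei}, would need substitutes for these last three facts and is not attempted here.

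\begin{thebibliography}{99}

\bibitem{BH} E. Bayraktar and B. Han, \emph{Existence of Markov equilibrium control in discrete time}, arXiv:2308.07227 (2023).

\bibitem{BHWZ} E. Bayraktar, Y.-J. Huang, Z. Wang and Z. Zhou, \emph{Relaxed equilibria for time-inconsistent Markov decision processes}, arXiv:2307.04227 (2023).

\bibitem{Berge} C. Berge, \emph{Topological Spaces}, Oliver and Boyd, 1963.

\bibitem{BM} T. Bj\"ork and A. Murgoci, \emph{A theory of Markovian time-inconsistent stochastic control in discrete time}, Finance Stoch. \textbf{18} (2014), 545--592.

\bibitem{CW} F. Cao and Z. Wang, \emph{Time-inconsistent MDPs with entropy regularization: equilibrium existence and policy iteration}, arXiv:2608.20811 (2026).

\bibitem{CM} S. P. Coraluppi and S. I. Marcus, \emph{Risk-sensitive and minimax control of discrete-time, finite-state Markov decision processes}, Automatica \textbf{35} (1999), 301--309.

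\bibitem{HM} R. A. Howard and J. E. Matheson, \emph{Risk-sensitive Markov decision processes}, Management Sci. \textbf{18} (1972), 356--369.

\bibitem{Mei} H. Mei, \emph{Time-inconsistent risk-sensitive equilibrium for countable-stated Markov decision processes}, arXiv:1909.06863 (2019). Numbering refers to the version dated October 2020.

\bibitem{Puh} A. Puhalskii, \emph{Large Deviations and Idempotent Probability}, Chapman \& Hall/CRC, 2001.

\bibitem{Strotz} R. H. Strotz, \emph{Myopia and inconsistency in dynamic utility maximization}, Rev. Econom. Stud. \textbf{23} (1955), 165--180.

\end{thebibliography}

\end{document}
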